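\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{graphicx,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[title]{appendix}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\begin{frontmatter}

\title{A Quadratically Smaller Convergence Neighborhood for UAdam in Non-Convex Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

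\begin{abstract}
The UAdam framework of Jiang, Liu, Xu and Mandic contains Adam, NAdam and many of their variants. Its convergence theorem bounds the average squared gradient by $\cO(1/T)$ plus a neighborhood term of order $1-\beta$, where $\beta$ is the first-order momentum factor. We reduce this term to order $(1-\beta)^2$ whenever the stochastic gradient is uniformly continuous in mean square and the learning rate has fading memory. This covers Adam, NAdam, AdaBound, SAdam and Adan, with any second-order momentum factor $\beta_2$. For Adam and NAdam we then remove the bounded gradient condition and determine the worst-case order of the neighborhood for all $(\beta,\beta_2)\in[0,1)^2$ and a fixed stabilizer $\epsilon>0$. If the noise has $q$ moments, $2\le q\le4$, this order is $(1-\beta)^2(1-\beta_2)^{3-4/q}/(1-\beta\beta_2)^2$. With four or more moments it is $\min\{1-\beta,1-\beta_2\}^2$. Without a continuity condition, we show that the order $1-\beta$ cannot be improved, and we sharpen its coefficient for the whole UAdam class.
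\end{abstract}

\end{frontmatter}

\section{Introduction}

Training a neural network is usually modelled as the non-convex problem
\begin{equation}\label{problem}
\min_{x\in\R^d} f(x)=\E_{\xi}\left[f(x,\xi)\right],
\end{equation}
in which only sample gradients $\nabla f(x,\xi)$ are available. The standard solver is Adam \cite{Adam}. It moves along a moving average of the gradients, with factor $\beta$, and takes its learning rate from a moving average of their squares, with factor $\beta_2$. When both factors are fixed, Adam need not approach a stationary point, however small the stepsize is \cite{Reddi}. It reaches only a neighborhood of such points, and we ask how large that neighborhood is.

Jiang \emph{et al.} \cite{UAdam} gave an upper bound for a broad class of methods, called UAdam. A parameter $\lambda$ interpolates between Heavy Ball and Nesterov momentum, and the learning rates may follow any rule with values in $[\eta_l,\eta_u]$. Let $K=\eta_u/\eta_l$, let $f$ be $L$-smooth, and let the gradient noise have variance at most $D_0+D_1\|\nabla f\|^2$. The proof of their Theorem 4.1 gives
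\begin{equation}\label{eq:old}
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\le\cO\Big(\frac1T\Big)+2K(1+\lambda)(1-\beta)D_0 .
\end{equation}
It requires $2(2+\lambda)K(1-\beta)D_1\le1$ and three stepsize conditions, one of which is $L\eta_u\le(1-\beta)/(2\sqrt K)$.

The factor $1-\beta$ in \eqref{eq:old} comes from the variance of the momentum. However, noise produces a lasting drift only through its \emph{covariance} with the learning rate. One sample has weight about $1-\beta$ in the momentum, and it affects the learning rate for a limited time. This suggests a drift of order $1-\beta$, and hence a squared gradient of order $(1-\beta)^2$. The obstacle is that the sample also moves the later iterates, and so changes the later noise. We show that a mild continuity condition controls this feedback, and that some such condition is needed.

\subsection{Related work}

One line of work takes $\beta$ close to $1$ and leaves $\beta_2$ free. Guo \emph{et al.} \cite{guo} obtained a neighborhood of order $1-\beta$ for bounded learning rates, and \cite{UAdam} extended this to unified momentum. Li \emph{et al.} \cite{LRJ} removed the bounded gradient condition under generalized smoothness and light-tailed noise. They too take $1-\beta$ of the order of the target squared gradient.

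A second line takes $\beta_2$ close to $1$. The bound of D\'efossez \emph{et al.} \cite{Defossez} leaves a squared gradient of order $\sqrt{1-\beta_2}$. Zhang, Zhou and Zou \cite{ZZZ} allow $1-\beta_2$ of the order of the target squared gradient. Wang \emph{et al.} \cite{Wang} obtained the optimal rate under affine variance with $1-\beta_2$ of order $1/T$, and Jin \emph{et al.} \cite{Jin} recently proved high-probability bounds under generalized smoothness. For smooth finite sums, Zhang \emph{et al.} \cite{Zhang} proved convergence to a neighborhood when $\beta<\sqrt{\beta_2}$ and $\beta_2$ is large, and divergence in a region of small $\beta_2$. The finest bias estimates known to us are those of Dereich \emph{et al.} \cite{Sym,Apriori}. For strongly convex losses with bounded data and large mini-batches, they bound the limiting distance to the minimizer by $\cO(1-\beta_2)$, again with $\beta<\sqrt{\beta_2}$. Table \ref{table:results} compares these orders with ours.

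Our proofs use several existing ideas. Zhou \emph{et al.} \cite{AdaShift} traced the failure of Adam to the correlation between a gradient and the total stepsize eventually applied to it. They also observed that a large $\beta$ repairs the known counterexamples. Predictable surrogates for the learning rate, and logarithmic bounds on sums of normalized gradients, appear in \cite{Ward,Defossez}. Replacing one sample is familiar from algorithmic stability \cite{BE}, and freezing the iterate over a window is standard in stochastic approximation \cite{SY}. Our first lower bound uses skewed two-point noise, as in \cite{Reddi}. The same type of instance, with outliers at frequency $1-\beta_2$, was used by Kim \cite{Kim} to show that a long second-moment memory slows Adam down.

\begin{table}[h]
\caption{Order of the neighborhood, on the scale of the squared gradient norm (squared distance for \cite{Sym,Apriori}), with $\lambda\le1$. The symbol $\Theta$ means that a matching lower bound is proved for Adam. The last three rows assume mean-square continuity.}
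\label{table:results}
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{llll}
\toprule
\textbf{Result}&\textbf{Setting}&\textbf{Momentum factors}&\textbf{Neighborhood}\\
\midrule
\cite{guo,UAdam}&non-convex, bounded learning rates&any $\beta_2$&$\cO(1-\beta)$\\
\cite{Defossez}&non-convex, bounded gradients&fixed $\beta<\beta_2$&$\cO(\sqrt{1-\beta_2})$\\
\cite{ZZZ}&non-convex, affine variance&fixed $\beta<\sqrt{\beta_2}$&$\cO(1-\beta_2)$\\
\cite{Sym,Apriori}&strongly convex, large batches&$\beta<\sqrt{\beta_2}$&$\cO((1-\beta_2)^2)$\\
\midrule
Theorem \ref{th:quad}&non-convex, bounded learning rates&any fixed $\beta_2$&$\Theta((1-\beta)^2)$\\
Theorem \ref{th:adam}&non-convex, two moments&all $\beta,\beta_2$&$\Theta\big(\frac{(1-\beta)^2(1-\beta_2)}{(1-\beta\beta_2)^2}\big)$\\
Theorem \ref{th:adam}&non-convex, four moments&all $\beta,\beta_2$&$\Theta(\min\{1-\beta,1-\beta_2\}^2)$\\
\bottomrule
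\end{tabular}}
\end{table}

\subsection{Contributions}

\begin{itemize}
\item Under the assumptions of \cite{UAdam} alone, we obtain a smaller neighborhood for a wider range of $\beta$. It vanishes as $K\to1$ (Theorem \ref{th:general}).
\item Under mean-square continuity and fading memory, the neighborhood is $\cO((1-\beta)^2D_0)$, and the condition $1-\beta=\cO(1/D_1)$ relaxes to $1-\beta=\cO(1/\sqrt{D_1})$ (Theorem \ref{th:quad} and Corollary \ref{co:quad}). The continuity condition cannot be dropped (Proposition \ref{pro:rough}).
\item For the Adam learning rate with unbounded gradients, we prove upper and lower bounds that match in $\beta$, $\beta_2$ and $\lambda$ simultaneously, for every number of noise moments $q\ge2$ (Theorems \ref{th:adam} and \ref{th:lower}). No relation between $\beta$ and $\beta_2$ is required.
\end{itemize}

Section \ref{sec:pre} lists the assumptions and Section \ref{sec:alg} describes the algorithms. Section \ref{sec:results} contains the lemmas, the upper bounds and the lower bounds. Section \ref{sec:conclusion} discusses what remains open.

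\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Notations.}
The samples $\xi_1,\xi_2,\ldots$ are i.i.d.\ and $x_1$ is deterministic. We write
\[
g_t=\nabla f(x_t,\xi_t),\qquad \nabla_t=\nabla f(x_t),\qquad \zeta_t=g_t-\nabla_t,\qquad \delta_t=\nabla_{t+1}-\nabla_t ,
\]
and $a=1-\beta$, $b=1-\beta_2$. The symbols $\E_t$ and $\PP_t$ denote conditioning on $\xi_1,\ldots,\xi_{t-1}$. Products, powers and absolute values of vectors act coordinate-wise, $\|\cdot\|$ is the Euclidean norm, and $0^0=1$. The letter $C$ denotes an absolute constant, which may change from line to line. For sequences of random vectors, let
\[
\ip{y}{z}=\frac1T\sum_{t=1}^T\E\langle y_t,z_t\rangle,\qquad \tn{y}^2=\ip{y}{y}.
\]
Terms whose index is outside the range of definition are taken to be zero. In particular, delaying a sequence does not increase $\tn{\cdot}$.

The first three assumptions are those of \cite{UAdam}.

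\begin{assumption}\label{ass:smooth}
The gradient $\nabla f$ is $L$-Lipschitz, and $\Delta=f(x_1)-\inf f$ is finite.
\end{assumption}

\begin{assumption}\label{ass:unbiased}
For all $x$, $\E\,\nabla f(x,\xi)=\nabla f(x)$.
\end{assumption}

\begin{assumption}\label{ass:weak}
For some $D_0,D_1\ge0$ and all $x$,
\[
\E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le D_0+D_1\|\nabla f(x)\|^2 .
\]
\end{assumption}

The next two are used only where stated.

\begin{assumption}\label{ass:cont}
For some $\iota\ge0$ and all $x,y$,
\[
\big(\E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^2\big)^{1/2}\le L\|x-y\|+\iota .
\]
\end{assumption}

\begin{assumption}\label{ass:moment}
For some $q\in[2,4]$ and $\sigma_1,\ldots,\sigma_d>0$, we have $\E|\partial_if(x,\xi)-\partial_if(x)|^q\le\sigma_i^q$ for all $x$ and $i$. We put $\sigma^2=\sum_i\sigma_i^2$.
\end{assumption}

\begin{remark}\label{re:cont}
With $\iota=0$, Assumption \ref{ass:cont} is mean-square smoothness. It holds for additive noise, and whenever every sample loss is $L$-smooth, as in \cite{Zhang}. More generally, suppose that $x\mapsto\nabla f(x,\cdot)$ is uniformly continuous in mean square. Cutting the segment $[x,y]$ into short pieces shows that the assumption then holds for every $\iota>0$, with $L$ depending on $\iota$. Assumption \ref{ass:moment} implies Assumption \ref{ass:weak} with $D_0=\sigma^2$ and $D_1=0$, and we use these values whenever it is in force.
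\end{remark}

\section{Unified adaptive stochastic momentum algorithms}\label{sec:alg}

\subsection{UAdam and its momentum weights}

Algorithm \ref{UAdam} recalls the method of \cite{UAdam}. The choices $\lambda=0$ and $\lambda=1$ give Heavy Ball and Nesterov momentum, respectively.

\begin{algorithm}[H]
\caption{UAdam \cite{UAdam}}
\label{UAdam}
\begin{algorithmic}[1]
\Require $x_1\in\R^d$, $m_0=0$, $\beta\in[0,1)$, $\lambda\in[0,1/(1-\beta)]$, $\tilde\lambda=(1-\beta)\lambda$
\For{$t=1,\ldots,T$}
\State $m_t=\beta m_{t-1}+(1-\beta)g_t$
\State $\bar m_t=(1-\tilde\lambda)m_t+\tilde\lambda g_t$
\State $\eta_t=h_t(g_1,\ldots,g_t)$
\State $x_{t+1}=x_t-\eta_t\bar m_t$
\EndFor
\end{algorithmic}
\end{algorithm}

Unrolling the recursion gives $\bar m_t=\sum_{k=0}^{t-1}w_kg_{t-k}$, where
\[
w_0=\tilde\lambda+(1-\tilde\lambda)a,\qquad w_k=(1-\tilde\lambda)a\beta^k\quad(k\ge1).
\]
These weights are non-increasing and sum to $1$. They satisfy
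\begin{equation}\label{eq:w}
\gamma:=\sum_{k\ge0}w_k^2\le w_0\le(1+\lambda)a,\qquad \sum_{k\ge0}k^2w_k\le\frac2{a^2}.
\end{equation}
Their overlap with the second-moment memory is measured by
\begin{equation}\label{eq:omega}
\omega:=\sum_{k\ge0}w_k\beta_2^k=\tilde\lambda+(1-\tilde\lambda)\frac{1-\beta}{1-\beta\beta_2}.
\end{equation}
Since $1-\beta\beta_2\le2(1-\beta\sqrt{\beta_2})$ and $a\le1-\beta\sqrt{\beta_2}$, summing geometric series gives
\begin{equation}\label{eq:omega2}
\sum_{k\ge0}w_k\beta_2^{k/2}\le2\omega,\qquad \sum_{k\ge0}kw_k\beta_2^{k/2}\le\frac{2\omega}a .
\end{equation}

\subsection{Adaptive learning rate}

The first condition below is from \cite{UAdam}. The second limits the effect of old gradients on the learning rate.

\begin{assumption}\label{ass:bound}
Along the run, $0<\eta_l\le\eta_{t,i}\le\eta_u$. We put $K=\eta_u/\eta_l$.
\end{assumption}

\begin{assumption}[Fading memory]\label{ass:memory}
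The maps $h_t$ take values in $[0,\eta_u]^d$. There are $\ell\ge0$ and $c_k\ge0$, with $\sum_{k\ge0}c_k^2\le1$, such that for all inputs
\[
\|h_t(g_1,\ldots,g_t)-h_t(g'_1,\ldots,g'_t)\|^2\le\eta_u^2\ell^2\sum_{k=0}^{t-1}c_k^2\|g_{t-k}-g'_{t-k}\|^2 .
\]
\end{assumption}

Consider the rules
\begin{equation}\label{eq:rule}
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad v_0=0,\qquad \eta_t=\eta/\psi(\sqrt{v_t}),
\end{equation}
where $\beta_2\in[0,1)$ and $\psi\ge\epsilon>0$ is $1$-Lipschitz. Here $\eta_u=\eta/\epsilon$. Each coordinate of $\sqrt{v_t}$ is a weighted Euclidean norm of the past gradients, so the triangle inequality gives Assumption \ref{ass:memory} with $\ell=1/\epsilon$ and $c_k^2=b\beta_2^k$. Adan replaces $g_t$ in \eqref{eq:rule} by $(1+c)g_t-cg_{t-1}$ with $c\in[0,1]$, and is handled by $(2|y|+|z|)^2\le6y^2+3z^2$. Table \ref{table:rules} lists the constants. In every row $\sum_kc_k<\infty$, and Assumption \ref{ass:bound} holds if $\|g_t\|_\infty$ is bounded.

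\begin{table}[h]
\caption{Learning rates that satisfy Assumption \ref{ass:memory}.}
\label{table:rules}
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{llll}
\toprule
\textbf{Optimizer}&$\psi(r)$&$\ell$&$c_k^2$\\
\midrule
Adam \cite{Adam}, NAdam \cite{NAdam}&$r+\epsilon$&$1/\epsilon$&$b\beta_2^k$\\
AdaBound \cite{AdaBound}, in the form of \cite{UAdam}&$r$ clipped to $[\epsilon,K\epsilon]$&$1/\epsilon$&$b\beta_2^k$\\
SAdam \cite{sadam}&softplus, with $\epsilon=\psi(0)$&$1/\epsilon$&$b\beta_2^k$\\
Adan \cite{Adan}&$r+\epsilon$&$3/\epsilon$&$\frac b3(2\beta_2^k+\beta_2^{k-1})$ for $k\ge1$; $c_0^2=\frac{2b}3$\\
\bottomrule
\end{tabular}}
\end{table}

By the \emph{neighborhood} we mean the upper limit of the error as first $T\to\infty$ and then $\eta_u\to0$, with the normalized rule $h_t/\eta_u$ held fixed. It is the part of the error that a smaller stepsize cannot remove.

\section{Main results}\label{sec:results}

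\subsection{Technical lemmas}

Throughout this subsection, Assumptions \ref{ass:smooth}--\ref{ass:weak} hold, $0\le\eta_{t,i}\le\eta_u$, and
\begin{equation}\label{eq:step}
\theta:=\frac{L\eta_u}{1-\beta}\le\frac12 .
\end{equation}
No positive lower bound on the learning rate is assumed. By induction, $x_t$ and $g_t$ are square integrable. Put
\[
p_t=\eta_t/\eta_u,\qquad e_t=\sum_{k=0}^{t-1}w_k\zeta_{t-k},\qquad r_t=\bar m_t-\nabla_t-e_t ,
\]
so that $e_t$ is the noise in the momentum and $r_t$ is its lag. We also use the scalars
\begin{gather*}
N=\tn{\nabla},\qquad Q=\ip{p\nabla}{\nabla},\qquad Z=L\,\tn{(x_{t+1}-x_t)_t},\qquad V=D_0+D_1N^2,\\
A=\frac{\Delta}{\eta_uT},\qquad \tau=(1+\lambda)L\eta_u,\qquad R=A+\tau V .
\end{gather*}
Note that $\tn{\delta}\le Z$ and $\tn{\zeta}^2\le V$, and that $\theta\gamma\le\tau$ by \eqref{eq:w}. The first lemma is a variant of the estimate behind \cite{guo,UAdam,LRJ}.

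\begin{lemma}\label{le:apriori}
We have
\begin{gather*}
\tn{e}^2\le\gamma V,\qquad Q\le4(A+\gamma V),\qquad \ip{p\nabla}{\bar m}\le5R,\\
\tn{r}^2\le18\theta R,\qquad Z\le2a\sqrt R,\qquad Z\sqrt{V/a}\le3R .
\end{gather*}
\end{lemma}

\begin{proof}
The first bound holds because the $\zeta_t$ are martingale differences. Let $Y=\tn{p\bar m}$, so that $Z=a\theta Y$. As $\sum_{k\ge j}w_k=(1-\tilde\lambda)\beta^j$ for $j\ge1$, summation by parts gives
\[
r_t=-(1-\tilde\lambda)\Big(\beta^t\nabla_1+\sum_{j=1}^{t-1}\beta^j\delta_{t-j}\Big).
\]
Using $\|\nabla_1\|^2\le2L\Delta$ and $\sum_{t\ge1}\beta^{2t}\le1/(2a)$, we obtain
\begin{equation}\label{eq:r}
\tn{r}\le\beta\theta Y+\sqrt{\theta A}.
\end{equation}
Summing the descent inequality for $L$-smooth functions over $t$ gives
\begin{equation}\label{eq:descent}
\ip{p\nabla}{\bar m}\le A+\tfrac12a\theta Y^2 .
\end{equation}
Since $p_t\in[0,1]^d$,
\[
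2\ip{p\nabla}{\bar m}=Q+\tn{\sqrt p\,\bar m}^2-\tn{\sqrt p\,(r+e)}^2\ge Q+Y^2-\tn{r+e}^2 .
\]
Together these yield
\[
Q+Y^2\le2A+(a\theta+2\beta^2\theta^2)Y^2+4\theta A+4\gamma V .
\]
By \eqref{eq:step}, $a\theta+2\beta^2\theta^2\le(a+\beta^2)/2\le1/2$. Hence $Q+Y^2/2\le4(A+\gamma V)$, and so $\theta Y^2\le8R$. Inserting this into \eqref{eq:descent} and \eqref{eq:r} gives the third and fourth bounds. The last two follow from $Z^2=a^2\theta\cdot\theta Y^2$ and $Z^2V/a=\theta Y^2\cdot L\eta_uV\le8R^2$.
\end{proof}

The next lemma replaces the variance $\gamma V$ by the covariances
\[
B_k=\frac1T\sum_{s=1}^{T-k}\E\langle p_{s+k},\nabla_s\zeta_s\rangle,\qquad k\ge0 .
\]

\begin{lemma}\label{le:cov}
We have $|\ip{\nabla}{e}|\le3R$ and
\begin{equation}\label{eq:master}
Q\le25R+2\sum_{k\ge0}w_k|B_k| .
\end{equation}
\end{lemma}

\begin{proof}
For $j\ge1$ let $e^{(j)}_t=\sum_{k=j}^{t-1}w_k\zeta_{t-k}$. Then $\tn{e^{(j)}}^2\le V\sum_{k\ge j}w_k^2\le a\beta^{2j}V$. Writing $\nabla_t=\nabla_{t-k}+\sum_{j=1}^k\delta_{t-j}$, we get
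\[
\nabla_te_t=\sum_{k=0}^{t-1}w_k\nabla_{t-k}\zeta_{t-k}+\sum_{j=1}^{t-1}\delta_{t-j}e_t^{(j)} .
\]
Take the inner product with $p_t$ and average. The Cauchy--Schwarz inequality gives
\[
\Big|\ip{p\nabla}{e}-\sum_kw_kB_k\Big|\le\sum_{j\ge1}Z\beta^j\sqrt{aV}\le Z\sqrt{V/a}\le3R .
\]
The same computation applies with every $p_t$ replaced by $(1,\ldots,1)$. The covariances then vanish, which proves the first claim. Finally, $\tn r\le3\sqrt R$, so
\[
Q=\ip{p\nabla}{\bar m-r-e}\le5R+3\sqrt{QR}+3R+\sum_kw_k|B_k| .
\]
Now use $3\sqrt{QR}\le(Q+9R)/2$.
\end{proof}

To estimate $B_k$, we recompute the learning rate as if the iterate had stayed at $x_s$. The cost of doing so is as follows.

\begin{lemma}\label{le:freeze}
Let Assumption \ref{ass:cont} hold, and put $Z_k=kZ+\iota$ and $R_1=R+\iota^2$. Then, for $1\le j\le k$,
\begin{equation}\label{eq:freeze}
\frac1T\sum_{s=1}^{T-k}\E\|g_{s+j}-\nabla f(x_s,\xi_{s+j})\|^2\le Z_k^2 .
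\end{equation}
Moreover,
\begin{equation}\label{eq:Zsum}
\sum_kw_kZ_k^2\le16R_1,\qquad \sum_kw_kZ_k\le4\sqrt{R_1},\qquad \sum_kw_k\beta_2^{k/2}Z_k\le6\omega\sqrt{R_1}.
\end{equation}
\end{lemma}

\begin{proof}
The sample $\xi_{s+j}$ is independent of $(x_s,x_{s+j})$. So the expectation in \eqref{eq:freeze} is at most $\E(L\|x_{s+j}-x_s\|+\iota)^2$. Write $x_{s+j}-x_s$ as a sum of $j$ steps and apply the triangle inequality for $\tn{\cdot}$. The first and third bounds in \eqref{eq:Zsum} follow from $Z\le2a\sqrt R$, \eqref{eq:w} and \eqref{eq:omega2}. The second follows from the first by Jensen's inequality.
\end{proof}

The remaining three lemmas concern the Adam learning rate, that is, \eqref{eq:rule} with $\psi(r)=r+\epsilon$, under Assumption \ref{ass:moment}. Put $\kappa=1+\sigma/\epsilon$ and $P(v)=\epsilon/(\epsilon+\sqrt v)$. Then $p_t=P(v_t)$ and
\begin{equation}\label{eq:P}
|P(v)-P(v')|\le P(v')\,|\sqrt v-\sqrt{v'}|/\epsilon .
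\end{equation}
We often work in one coordinate $i$ and omit its index. Given $s$, $t=s+k\le T$ and $y=(y_s,\ldots,y_t)$, define
\[
|y|_*^2=\sum_{j=s}^tb\beta_2^{t-j}y_j^2,\qquad \mathcal V(y)=\beta_2^{k+1}v_{s-1}+|y|_*^2 .
\]
The weights in $|\cdot|_*$ sum to at most $1$. We have $v_t=\mathcal V(g_s,\ldots,g_t)$ and
\begin{equation}\label{eq:V}
\big|\sqrt{\mathcal V(y)}-\sqrt{\mathcal V(y')}\big|\le|y-y'|_* .
\end{equation}
Let $\hat v_s=\mathcal V(\nabla_s,\ldots,\nabla_s)$ and $\hat p_s=P(\hat v_s)$. This is a prediction of $p_{s+k}$ from $\xi_1,\ldots,\xi_{s-1}$. Its dependence on $k$ is suppressed.

\begin{lemma}\label{le:predict}
For every $k\ge0$, $\tn{\hat p\nabla}\le4\sqrt{\kappa Q}+3kZ$.
\end{lemma}

\begin{proof}
In one coordinate, let $D=\sum_{j=s}^{t-1}|\delta_j|$ and $z=|(\zeta_s,\ldots,\zeta_t)|_*$. Since $\E_sz^2\le\sigma^2$, we have $\PP_s(z\le2\sigma)\ge3/4$.

If $D\ge|\nabla_s|/2$, then $\hat p_s\nabla_s^2\le4D^2$. Otherwise $\frac12|\nabla_s|\le|\nabla_j|\le\frac32|\nabla_s|$ for $s\le j\le t$, and \eqref{eq:V} gives $\sqrt{v_t}\le\frac32\sqrt{\hat v_s}+z$. If also $z\le2\sigma$, this implies $\hat p_s\le2\kappa p_t$. In all cases,
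\[
\mathbf 1\{z\le2\sigma\}\,\hat p_s\nabla_s^2\le8\kappa\,p_t\nabla_t^2+4D^2 .
\]
Take expectations, conditioning first on the past of $s$. Summing over the coordinates and over $s$ gives $\frac34\ip{\hat p\nabla}{\nabla}\le8\kappa Q+4k^2Z^2$. The claim follows because $\hat p_s^2\le\hat p_s$.
\end{proof}

We next measure the direct effect of one sample on the second moment. In coordinate $i$, let
\[
g_s^\circ=\sign(\nabla_s)(|\nabla_s|-2\sigma_i)_+,\qquad u_s=\Big|\sqrt{v_s}-\sqrt{\beta_2v_{s-1}+b(g_s^\circ)^2}\Big|,
\]
and $H_s=\E_s[|\zeta_s|u_s]$. The reference value $g_s^\circ$ does not depend on $\xi_s$.

\begin{lemma}\label{le:influence}
With $R_2=R+\iota^2+\sigma^2\log(2/b)/T$, we have
\[
\tn{H}\le19\sigma\big(\sigma b^{3/2-2/q}+\sqrt{R_2}\big).
\]
\end{lemma}

\begin{proof}
Fix a coordinate. For $y\ge0$ let
\[
\phi(y)=\sqrt{\beta_2v_{s-1}+b^2\sigma^2+by^2},\qquad \pi(y)=\sqrt b\,y/\phi(y).
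\]
The function $\pi$ is increasing with values in $[0,1]$, and $\phi'=\sqrt b\,\pi$. Put $\pi_s=\pi(|g_s|)$ and $\bar\pi_s=\max\{\pi_s,\pi(|g_s^\circ|)\}$. Adding $b^2\sigma^2$ under a square root raises it by an amount in $[0,b\sigma]$. The mean value theorem therefore gives
\[
u_s\le b\sigma+\sqrt b\,(|\zeta_s|+2\sigma_i)\bar\pi_s .
\]
With $\PP_s$-probability at least $3/4$ we have $|\zeta_s|\le2\sigma_i$, and then $|g_s|\ge|g_s^\circ|$. Hence $\pi(|g_s^\circ|)^2\le\frac43\E_s\pi_s^2$ and $\E_s\bar\pi_s^2\le3\E_s\pi_s^2$. Let $\nu=1-2/q\in[0,1/2]$. H\"older's inequality with exponents $q,q,1/\nu$, together with $\bar\pi_s\le1$, yields
\begin{equation}\label{eq:H}
H_s\le b\sigma\sigma_i+3\sqrt b\,\sigma_i^2(\E_s\bar\pi_s^2)^\nu\le b\sigma\sigma_i+6\sqrt b\,\sigma_i^2(\E_s\pi_s^2)^\nu .
\end{equation}

To average $\pi_s^2$, put $\bar v_s=v_s+b^2\sigma^2$. Using $1-y\le-\log y$, we have
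\[
\pi_s^2\le1-\beta_2\bar v_{s-1}/\bar v_s\le b+\beta_2\log(\bar v_s/\bar v_{s-1}).
\]
For $t\le T$, Lemma \ref{le:apriori} and $2L\Delta\le TA$ give
\[
(\E\|\nabla_t\|^2)^{1/2}\le\sqrt{2L\Delta}+TZ\le3T\sqrt R .
\]
Thus $\E v_T\le\sigma^2+9T^2R$, and $\E\bar v_T/\bar v_0\le(3T/b)^2(1+R/\sigma^2)$. The logarithm of this bound is at most $2bT+4\log(2/b)+R/\sigma^2$. Telescoping and Jensen's inequality now give
\[
\frac1T\sum_{s=1}^T\E\pi_s^2\le\Pi:=\min\{1,\,4b+4R_2/\sigma^2\}.
\]
Since $2\nu\le1$ and $\sum_i\sigma_i^4\le\sigma^4$, \eqref{eq:H} and Jensen's inequality imply
\[
\tn H\le b\sigma^2+6\sigma^2\sqrt b\,\Pi^\nu .
\]
If $R_2\le b\sigma^2$, then $\Pi^\nu\le3b^\nu$. Otherwise $\sigma\sqrt b\,\Pi^\nu\le\sqrt{R_2}$. The claim follows from $b\le b^{1/2+\nu}=b^{3/2-2/q}$.
\end{proof}

The last lemma converts $Q$ into a gradient norm. Conversions of this kind appear in \cite{Ward,Wang,ZZZ}.

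\begin{lemma}\label{le:convert}
We have $\big(\frac1T\sum_{t=1}^T\E\|\nabla_t\|\big)^2\le2\kappa Q+8Q^2/\epsilon^2$.
\end{lemma}

\begin{proof}
Define non-negative scalars by
\[
n_t^2=\sum_{j=1}^tb\beta_2^{t-j}\|\nabla_j\|^2,\qquad y_t^2=\epsilon^2+\sum_{j=1}^tb\beta_2^{t-j}\|\zeta_j\|^2,\qquad S_t^2=n_t^2+y_t^2 .
\]
Then $\epsilon+\sqrt{v_{t,i}}\le2S_t$, so $J:=\frac1T\sum_t\E[\|\nabla_t\|^2/S_t]\le2Q/\epsilon$. The map $y\mapsto\sqrt{n^2+y^2}-y$ is non-increasing, and $y_t\ge\sqrt{\beta_2}\,y_{t-1}$. Therefore
\[
S_t-y_t\le\frac{b\|\nabla_t\|^2}{S_t}+\sqrt{\beta_2n_{t-1}^2+y_t^2}-y_t\le\frac{b\|\nabla_t\|^2}{S_t}+\sqrt{\beta_2}\,(S_{t-1}-y_{t-1}).
\]
Sum over $t$, and use $S_0=y_0$, $b\le2(1-\sqrt{\beta_2})$ and $\E y_t\le\epsilon\kappa$. This gives $\frac1T\sum_t\E S_t\le2J+\epsilon\kappa$. By the Cauchy--Schwarz inequality, the quantity in the statement is at most $J(2J+\epsilon\kappa)$.
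\end{proof}

\subsection{Convergence analysis for non-convex optimization}

We begin with the whole UAdam class. Recall that $\tau=(1+\lambda)L\eta_u$ tends to zero with the stepsize.

\begin{theorem}\label{th:general}
Let Assumptions \ref{ass:smooth}--\ref{ass:weak} and \ref{ass:bound} hold, and let $L\eta_u\le(1-\beta)/2$. Put $\chi=(K-1)^2/(4K)$ and $\vartheta=\chi\gamma+38K\tau$. If $\vartheta D_1<1$, then
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\le\frac1{1-\vartheta D_1}\Big(\frac{38\Delta}{\eta_lT}+\vartheta D_0\Big).
\]
\end{theorem}

\begin{proof}
For real $n,m$ and $p\in[1/K,1]$,
\[
(K+1)p\,nm\ge n^2+2n(m-n)-\chi(m-n)^2 .
\]
Indeed, the difference of the two sides is affine in $p$, and at the two endpoints it equals $((K+1)n\pm(K-1)m)^2/(4K)$. Applying this to each coordinate of $\nabla_t$ and $\bar m_t$ gives
\[
N^2\le(K+1)\ip{p\nabla}{\bar m}+2N\tn r+2|\ip{\nabla}{e}|+\chi\tn{r+e}^2 .
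\]
By Lemma \ref{le:apriori}, $\theta N^2\le\theta KQ\le4KR$. So Lemmas \ref{le:apriori} and \ref{le:cov} bound the first three terms by $10KR$, $17\sqrt KR$ and $6R$. Also,
\[
\tn{r+e}^2\le\gamma V+2\sqrt{18\theta\gamma VR}+9R\le\gamma V+18R .
\]
As $\chi\le K/4$, we obtain $N^2\le\chi\gamma V+38KR=38KA+\vartheta(D_0+D_1N^2)$. Rearranging proves the theorem.
\end{proof}

\begin{remark}
The neighborhood is thus at most $\chi\gamma D_0/(1-\chi\gamma D_1)$ whenever $\chi\gamma D_1<1$. The condition on $\beta$ in \cite{UAdam} implies $\chi\gamma D_1\le1/8$. In that range our neighborhood is at most one seventh of that in \eqref{eq:old}, and it is zero for $K=1$.
\end{remark}

The next theorem improves the order. Its key quantity is the inner product of the momentum weights with the memory of the learning rate,
\[
\rho=\sum_{k\ge0}w_kc_k .
\]

\begin{theorem}\label{th:quad}
Let Assumptions \ref{ass:smooth}--\ref{ass:cont}, \ref{ass:bound} and \ref{ass:memory} hold, and let $L\eta_u\le(1-\beta)/2$. Suppose that $\E_t\zeta_{t,i}^2\le G^2$ for all $t$ and $i$. Put
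\[
\Gamma=K\ell G,\qquad C_0=50K+128\Gamma^2,\qquad \vartheta=8\Gamma^2\rho^2+C_0\tau .
\]
If $\vartheta D_1<1$, then
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\le\frac1{1-\vartheta D_1}\Big(\frac{C_0\Delta}{\eta_uT}+C_0\iota^2+\vartheta D_0\Big).
\]
\end{theorem}

The condition on $G$ holds if $\|g_t\|_\infty\le G$, which is how Assumption \ref{ass:bound} is verified for Adam in \cite{UAdam}. It also holds with $G^2=D_0$ if $D_1=0$.

\begin{proof}
Fix $k$. For $s\le T-k$ define
\[
\tilde p_s=\frac1{\eta_u}h_{s+k}\big(g_1,\ldots,g_{s-1},\nabla_s,\nabla f(x_s,\xi_{s+1}),\ldots,\nabla f(x_s,\xi_{s+k})\big).
\]
Both $\tilde p_s$ and $x_s$ are functions of the samples other than $\xi_s$. Hence $\E\langle\tilde p_s,\nabla_s\zeta_s\rangle=0$, and we may replace $p_{s+k}$ by $p_{s+k}-\tilde p_s$ in $B_k$. By Assumption \ref{ass:memory} and \eqref{eq:freeze},
\[
\frac1T\sum_{s=1}^{T-k}\E\|p_{s+k}-\tilde p_s\|^2\le\ell^2\Big(c_k^2V+\sum_{j=1}^kc_{k-j}^2Z_k^2\Big)\le\ell^2\big(c_k\sqrt V+Z_k\big)^2 .
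\]
Since $\tn{\nabla\zeta}\le GN$, it follows that $|B_k|\le\ell GN(c_k\sqrt V+Z_k)$. Now $N^2\le KQ$, \eqref{eq:master} and \eqref{eq:Zsum} give
\begin{align*}
N^2&\le25KR+2\Gamma N\big(\rho\sqrt V+4\sqrt{R_1}\big)\\
&\le25KR+\tfrac12N^2+4\Gamma^2\rho^2V+64\Gamma^2R_1 .
\end{align*}
Thus $N^2\le C_0(A+\iota^2)+\vartheta(D_0+D_1N^2)$, which is the claim.
\end{proof}

The Cauchy--Schwarz inequality gives $\rho^2\le\gamma\le(1+\lambda)(1-\beta)$, the order in \eqref{eq:old}. For a summable memory, as in every row of Table \ref{table:rules}, we gain another factor $1-\beta$.

\begin{corollary}\label{co:quad}
In the setting of Theorem \ref{th:quad}, let the stochastic gradient be uniformly continuous in mean square, and let $S=\sum_kc_k<\infty$. If $4\Gamma S(1+\lambda)(1-\beta)\sqrt{D_1}\le1$, then
\[
\limsup_{\eta_u\to0}\,\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\le16\Gamma^2S^2(1+\lambda)^2(1-\beta)^2D_0 .
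\]
\end{corollary}

\begin{proof}
We have $\rho\le w_0S\le(1+\lambda)(1-\beta)S$, so $8\Gamma^2\rho^2D_1\le1/2$. Fix $\iota>0$ and choose $L$ as in Remark \ref{re:cont}. Take the two limits in Theorem \ref{th:quad}, and then let $\iota\to0$. This is possible because $C_0$ does not depend on $L$.
\end{proof}

For the Adam learning rate we can drop Assumption \ref{ass:bound}, allow unbounded gradients, and obtain the right dependence on $\beta_2$ as well. With $\omega$ from \eqref{eq:omega}, define
\begin{equation}\label{eq:rhoq}
\rho_q=\omega\,(1-\beta_2)^{3/2-2/q}.
\end{equation}

\begin{theorem}\label{th:adam}
Let $\eta_t=\eta/(\sqrt{v_t}+\epsilon)$, with any $\beta,\beta_2\in[0,1)$ and any $\lambda\in[0,1/(1-\beta)]$. Let Assumptions \ref{ass:smooth}, \ref{ass:unbiased}, \ref{ass:cont} and \ref{ass:moment} hold, and let $L\eta/\epsilon\le(1-\beta)/2$. Then
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|\le C\big(\kappa^3\sqrt{\mathcal E}+\kappa^5\mathcal E/\epsilon\big),
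\]
where $\kappa=1+\sigma/\epsilon$ and
\[
\mathcal E=\frac1T\Big(\frac{\epsilon\Delta}\eta+\sigma^2\log\frac2{1-\beta_2}\Big)+\frac{(1+\lambda)L\eta\sigma^2}\epsilon+\iota^2+\rho_q^2\sigma^2 .
\]
\end{theorem}

\begin{proof}
Note that $\mathcal E=R_2+\rho_q^2\sigma^2$. Fix $k$, $s$, $t=s+k\le T$ and a coordinate $i$. Put
\[
\tilde g=\big(g_s^\circ,\partial_if(x_s,\xi_{s+1}),\ldots,\partial_if(x_s,\xi_t)\big),\qquad \tilde p_s=P(\mathcal V(\tilde g)).
\]
Given $\xi_1,\ldots,\xi_{s-1}$, the variable $\tilde p_s$ is independent of $(\zeta_s,u_s)$. Each entry of $\tilde g$ differs from $\nabla_s$ by at most $2\sigma$ in conditional $L^2$ norm. So \eqref{eq:P} and \eqref{eq:V} give
\begin{equation}\label{eq:ptilde}
(\E_s\tilde p_s^2)^{1/2}\le(1+2\sigma/\epsilon)\hat p_s\le2\kappa\hat p_s .
\end{equation}
Let $y_s=|(0,g_{s+1}-\tilde g_{s+1},\ldots,g_t-\tilde g_t)|_*$. Changing first the last $k$ entries of $(g_s,\ldots,g_t)$, and then the first one, we find
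\[
\big|\sqrt{v_t}-\sqrt{\mathcal V(\tilde g)}\big|\le y_s+\beta_2^{k/2}u_s .
\]
Since $\E[\tilde p_s\nabla_s\zeta_s]=0$, inequality \eqref{eq:P} implies
\begin{align*}
|\E[p_t\nabla_s\zeta_s]|&\le\frac1\epsilon\,\E\big[\tilde p_s|\nabla_s||\zeta_s|(\beta_2^{k/2}u_s+y_s)\big]\\
&\le\frac{2\kappa}\epsilon\Big(\beta_2^{k/2}\,\E[\hat p_s|\nabla_s|H_s]+\sigma\big(\E[\hat p_s^2\nabla_s^2]\big)^{1/2}(\E y_s^2)^{1/2}\Big).
\end{align*}
For the first term we used conditional independence and \eqref{eq:ptilde}. For the second we first separated $y_s$ by the Cauchy--Schwarz inequality, and then did the same.

Sum over $i$ and $s$. By \eqref{eq:freeze}, $\tn y\le Z_k$. Lemmas \ref{le:predict} and \ref{le:influence}, with $\sigma/\epsilon\le\kappa$, then give
\begin{align*}
|B_k|&\le\frac{2\kappa}\epsilon\tn{\hat p\nabla}\big(\beta_2^{k/2}\tn H+\sigma Z_k\big)\\
&\le C\kappa^2\big(\sqrt{\kappa Q}+Z_k\big)\big(\beta_2^{k/2}\sigma b^{3/2-2/q}+\sqrt{R_2}+Z_k\big).
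\end{align*}
Multiply by $w_k$, expand the product, and sum using \eqref{eq:omega2} and \eqref{eq:Zsum}. As $R_1\le R_2$, we get
\[
\sum_kw_k|B_k|\le C\kappa^2\big(\sqrt{\kappa Q}+\sqrt{R_2}\big)\big(\sigma\rho_q+\sqrt{R_2}\big).
\]
By \eqref{eq:master} and Young's inequality, $Q\le C\kappa^5\mathcal E$. Lemma \ref{le:convert} finishes the proof.
\end{proof}

\begin{corollary}\label{co:adam}
In Theorem \ref{th:adam}, let $\iota=0$. Then
\begin{equation}\label{eq:limit}
\limsup_{\eta\to0}\,\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|\le C\kappa^6\sigma\rho_q .
\end{equation}
Suppose also that $q=4$ and $\lambda\le1$, and take $\eta=\epsilon/(2L\sqrt T)$. Then $\frac1T\sum_t\E\|\nabla f(x_t)\|=\cO(T^{-1/4})$ whenever
\[
T^{-1/2}\le\min\{1-\beta,1-\beta_2\}\le T^{-1/4}.
\]
\end{corollary}

\begin{proof}
In the double limit, $\mathcal E\to\rho_q^2\sigma^2$, and $\rho_q\sigma/\epsilon\le\kappa$. This proves \eqref{eq:limit}. Next, $\max\{a,b\}\le1-\beta\beta_2\le2\max\{a,b\}$. For $\lambda\le1$, \eqref{eq:omega} therefore gives
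\[
\tfrac12\min\{a,b\}\le\rho_4\le2\min\{a,b\}.
\]
The stated choices satisfy the stepsize condition and make $\mathcal E=\cO(T^{-1/2})$.
\end{proof}

\begin{remark}
To reach the same rate from \eqref{eq:old}, one needs $1-\beta=\cO(T^{-1/2})$, that is, an averaging window of length $\sqrt T$. By Corollary \ref{co:adam}, a window of length $T^{1/4}$ in \emph{either} moving average is enough. As in Corollary \ref{co:quad}, the bound \eqref{eq:limit} extends to every stochastic gradient that is uniformly continuous in mean square.
\end{remark}

\subsection{Matching lower bounds}

In this subsection $\eta_t=\eta/(\sqrt{v_t}+\epsilon)$, the noise level $\sigma>0$ is arbitrary, and $\kappa=1+\sigma/\epsilon$. For $\mu>0$, define $F_\mu:\R\to\R$ by
\[
F_\mu(0)=0,\qquad F_\mu'(x)=\min\{\mu,(\mu+Lx)_+\}.
\]
This function is convex, $L$-smooth and bounded below, and it has slope $\mu$ on $[0,\infty)$. The next lemma gives a condition under which the algorithm stays on that half-line.

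\begin{lemma}\label{le:trap}
Let $(\xi_t)_{t\in\mathbb Z}$ be i.i.d.\ with finitely many values. Let $z_t=z(\xi_t,\ldots,\xi_{t-M})$ be real, with $\E z_t^2\le\sigma^2$. Suppose that
\begin{equation}\label{eq:trap}
0<\kappa\mu<-\sum_{k\ge0}w_k\E[z_{-k}P(v)],\qquad\text{where } v=\sum_{j\ge0}b\beta_2^jz_{-j}^2 .
\end{equation}
Run Algorithm \ref{UAdam} from $x_1=1$ on bounded inputs that do not depend on $\eta$ and satisfy $g_t=\mu+z_t$ for $t>M$. Then there is $\eta_0>0$ such that $\PP(x_t>0\text{ for all }t)\ge1/2$ for every $\eta\le\eta_0$.
\end{lemma}

\begin{proof}
Consider the stationary sequences
\[
\bar m_t^\mu=\mu+\sum_{k\ge0}w_kz_{t-k},\qquad v_t^\mu=\sum_{j\ge0}b\beta_2^j(\mu+z_{t-j})^2,
\]
and let $\Phi(\mu)=\E[\bar m_0^\mu P(v_0^\mu)]$. We have $|\sqrt{v_0^\mu}-\sqrt{v_0^0}|\le\mu$ and $\E|\bar m_0^0|\le\sigma$. By \eqref{eq:P} and \eqref{eq:trap},
\[
\Phi(\mu)\le\Phi(0)+\mu+\sigma\mu/\epsilon=\Phi(0)+\kappa\mu<0 .
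\]
The differences $\bar m_t-\bar m_t^\mu$ and $v_t-v_t^\mu$ tend to zero geometrically. Birkhoff's ergodic theorem thus gives $\frac1n\sum_{t\le n}\bar m_tP(v_t)\to\Phi(\mu)$ almost surely. Hence $W=\sup_{n\ge0}\sum_{t\le n}\bar m_tP(v_t)$ is almost surely finite. It does not depend on $\eta$, and $x_t\ge1-\eta W/\epsilon$ for all $t$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $\beta,\beta_2\in[0,1)$, $\lambda\in[0,1/(1-\beta)]$ and $q\in[2,4]$. There is a one-dimensional convex problem satisfying Assumptions \ref{ass:smooth}--\ref{ass:moment}, with $\iota=0$, such that for all sufficiently small $\eta$ and all $t\ge1$,
\[
\E|f'(x_t)|\ge\frac{\sigma^2}{64\epsilon\kappa^3}\,\rho_q .
\]
For $q=4$, the problem can be chosen with $|\zeta_t|\le\sigma$ and $|g_t|\le2\sigma$.
\end{theorem}

\begin{proof}
Let $\xi$ be Bernoulli with mean $\alpha$, and let $z=J(\xi-\alpha)$, where
\[
(\alpha,J)=(b/4,\ \sigma b^{-1/q})\quad\text{if }q<4,\qquad (\alpha,J)=(1/4,\ \sigma)\quad\text{if }q=4 .
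\]
In both cases
\[
b\le4\alpha\le1,\quad 4\alpha J^2\le\sigma^2,\quad \E|z|^q\le\alpha J^q\le\sigma^q,\quad b\sqrt\alpha J^2=\tfrac12\sigma^2b^{3/2-2/q}.
\]
Take $f(x,\xi)=F_\mu(x)+zx$ and $x_1=1$, with $\mu=\sigma^2\rho_q/(32\epsilon\kappa^3)\le\sigma$. The noise is additive, so all the assumptions hold. It remains to check \eqref{eq:trap}.

Let $v^{(0)}$ and $v^{(1)}$ be the values of $v$ when $\xi_{-k}$ is set to $0$ and $1$. As $z^2=J^2(\alpha^2+(1-2\alpha)\xi)$, we have
\[
v^{(1)}-v^{(0)}\ge\tfrac12b\beta_2^kJ^2,\qquad \E v^{(1)}\le(\alpha+b)J^2\le5\alpha J^2 .
\]
The function $|P'(v)|=P(v)^2/(2\epsilon\sqrt v)$ is decreasing and convex, being a product of positive, decreasing, convex functions. By Jensen's inequality,
\begin{align*}
-\E[z_{-k}P(v)]&=J\alpha(1-\alpha)\,\E\big[P(v^{(0)})-P(v^{(1)})\big]\\
&\ge\tfrac38\alpha J^3b\beta_2^k\,|P'(5\alpha J^2)|\ \ge\ \frac{b\sqrt\alpha J^2\beta_2^k}{15\epsilon\kappa^2}.
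\end{align*}
The last step uses $(\epsilon+\sqrt{5\alpha}J)^2\le\frac54\epsilon^2\kappa^2$. Summing with the weights $w_k$ shows that the right side of \eqref{eq:trap} is at least $\sigma^2\rho_q/(30\epsilon\kappa^2)>\kappa\mu$.

The actual run agrees with the run in Lemma \ref{le:trap} as long as it stays positive. So, with probability at least $1/2$, $f'(x_t)=\mu$ for all $t$.
\end{proof}

\begin{remark}
Theorem \ref{th:lower} and \eqref{eq:limit} differ by a factor that depends only on $\sigma/\epsilon$. The worst-case limiting gradient norm therefore has exact order $\rho_q$, uniformly in $\beta,\beta_2,\lambda$ and $q$. The example for $q=4$ is bounded, so more than four moments bring no further gain. That example also satisfies the hypotheses of Corollary \ref{co:quad}, and $\rho_4\ge(1-\beta)(1-\beta_2)$. Hence the exponent $2$ in that corollary is optimal.
\end{remark}

Finally, the order in \eqref{eq:old} cannot be improved under the assumptions of \cite{UAdam} alone, even for Adam and NAdam. The proof is in the appendix.

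\begin{proposition}\label{pro:rough}
Let $\beta\in[1/2,1)$, $\beta_2\in[0,1)$ and $\lambda\in[0,1]$. There is $\eta_0>0$ with the following property. For all $\eta\le\eta_0$ and all $T$, some problem satisfies Assumptions \ref{ass:smooth}--\ref{ass:weak} with $D_0=4\sigma^2$, $D_1=0$, $\Delta\le\sigma+\sigma^2/(2L)$ and $\|g_t\|\le3\sigma$, and yet
\[
\E\|\nabla f(x_t)\|\ge\frac{\sigma^2(1-\beta_2)}{400\epsilon\kappa^3}\sqrt{1-\beta}\qquad\text{for all }t\le T .
\]
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

The neighborhood reached by UAdam is governed by the covariance between its momentum and its learning rate. For mean-square continuous gradients and learning rates with summable memory, this reduces its order from $1-\beta$ to $(1-\beta)^2$. For Adam and NAdam, the exact worst-case order is $\rho_q^2$, with $\rho_q$ given by \eqref{eq:rhoq}. Under four moments, only the longer of the two averaging windows matters.

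Some limitations remain. Our constants, like those of \cite{guo,UAdam}, grow polynomially in $1/\epsilon$. We do not claim that this dependence is sharp, and our bounds do not replace $\epsilon$-free results such as \cite{Zhang}. Theorem \ref{th:adam} requires noise moments that do not grow with the gradient. Rules outside Assumption \ref{ass:memory}, such as the discontinuous rule of Yogi, are covered only by Theorem \ref{th:general}.

\begin{appendices}

\section{Proof of Proposition \ref{pro:rough}}

\begin{proof}
We first construct noise whose size depends on its past signs. We then realize it by a problem of the form \eqref{problem}.

\emph{The noise.} Let the $\xi_t$ be uniform on $\{-1,1\}$. Since $a\le1/2$, there is an odd integer $M\in[1/a,2/a]$. Put
\[
\varsigma_t=\sign(\xi_{t-1}+\cdots+\xi_{t-M}),\qquad s_t=\sigma\sqrt{(5+3\varsigma_t)/8},\qquad z_t=s_t\xi_t ,
\]
so that $s_t\in\{\sigma/2,\sigma\}$. The variable $v=\sum_jb\beta_2^js_{-j}^2$ is at most $\sigma^2$, and each of its terms is non-decreasing in every $\xi_t$. Let $v^\pm$ be its values when $\xi_{-k}$ is set to $\pm1$. As $s_{-k}$ does not depend on $\xi_{-k}$, and $|P'(\sigma^2)|=1/(2\sigma\epsilon\kappa^2)$,
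\[
-\E[z_{-k}P(v)]=\tfrac12\E\big[s_{-k}(P(v^-)-P(v^+))\big]\ge\frac{\E[v^+-v^-]}{8\epsilon\kappa^2}\ge\frac{3b\sigma^2}{32\epsilon\kappa^2}\,\E[\xi_{-k}\varsigma_0].
\]
In the last step we kept only the term $j=0$ of $v$. The last expectation is zero unless $1\le k\le M$. For such $k$, symmetry gives
\[
\E[\xi_{-k}\varsigma_0]=\frac{\E|\xi_1+\cdots+\xi_M|}M\ge\frac1{\sqrt{3M}}\ge\sqrt{\frac a6},
\]
where we used $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}$. Moreover,
\[
\sum_{k=1}^Mw_k=(1-\tilde\lambda)\beta(1-\beta^M)\ge\frac{1-e^{-1}}4 .
\]
So the right side of \eqref{eq:trap} is at least $b\sqrt a\,\sigma^2/(170\epsilon\kappa^2)$, and Lemma \ref{le:trap} applies with
\[
\mu=\frac{b\sqrt a\,\sigma^2}{200\epsilon\kappa^3}\le\sigma .
\]
In the run below we compute $s_t$ with $\xi_j=1$ for $j\le0$. This changes only the first $M$ inputs. Let $\eta_0$ be given by the lemma, and fix $\eta\le\eta_0$ and $T$.

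\emph{The problem.} Let $\mathbf e_0,\ldots,\mathbf e_T$ be the standard basis of $\R^{T+1}$. Consider the run from $x_1=\mathbf e_0$ with the prescribed inputs
\[
g_t=\mu\mathbf e_0+\xi_t(s_t\mathbf e_0+\sigma\mathbf e_t),\qquad 1\le t\le T .
\]
For $j\ge1$, the $j$-th coordinate of $x_t$ is zero when $t\le j$, and has sign $-\xi_j$ when $t>j$. Hence $x_t$ determines $t$ and $\xi_1,\ldots,\xi_{t-1}$. Let $\mathcal X$ be the finite set of possible values of $x_1,\ldots,x_T$. Each $y\in\mathcal X$ thus determines a vector $n_y=s_t\mathbf e_0+\sigma\mathbf e_t$, of norm at most $\sqrt2\sigma$.

Choose $\varrho>0$ so that the closed balls of radius $\varrho$ around the points of $\mathcal X$ are disjoint. Define
\[
\varphi(x)=\sum_{y\in\mathcal X}\langle n_y,x-y\rangle\Big(1-\frac{\|x-y\|^2}{\varrho^2}\Big)_+^2,\qquad f(x,\xi)=F_\mu(\langle x,\mathbf e_0\rangle)+\xi\varphi(x).
\]
The function $\varphi$ is continuously differentiable, and $\nabla\varphi(y)=n_y$ on $\mathcal X$. In the ball around $y$, with $u=\|x-y\|^2/\varrho^2$,
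\[
\|\nabla\varphi(x)\|\le\big((1-u)^2+4u(1-u)\big)\|n_y\|\le\tfrac43\|n_y\|\le2\sigma .
\]
So $f(x)=F_\mu(\langle x,\mathbf e_0\rangle)$, and the assumptions hold with the stated constants.

The run on this problem agrees with the prescribed run as long as the coordinate along $\mathbf e_0$ is positive. By Lemma \ref{le:trap}, this holds for all $t\le T$ with probability at least $1/2$. On that event $\|\nabla f(x_t)\|=\mu$.
\end{proof}

\end{appendices}

\end{document}
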